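\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}

\title{On the Strain--Vorticity Error Bound for Flow Matching: \\
A Proof by First Contact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Flow matching samplers are often run with Euler's method. Tao and Choi bound the resulting error so that, to leading order, only the strain of the velocity field enters the exponent. We give a half-page proof of their theorem that examines \emph{a single Euler step}. We surround the exact trajectory by a tube whose radius is the claimed bound, and show that the error cannot reach its wall for a first time. Taylor's formula is the only analytic tool: there is no stability estimate, no Gr\"onwall lemma, no sum of local errors, and no preliminary convergence theorem. The proof gives the stated leading constant with all suprema taken along one exact trajectory, covers every sign of the strain bound at once, and makes the $O(h^2)$ remainder explicit. It also avoids a matrix inequality in the original proof that fails for rotations.
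\end{abstract}

% ============================================================
\section{Introduction}
\label{sec:intro}
% ============================================================

A flow matching model~\citep{lipman2023flow} produces a sample by solving $\dot x=v(t,x)$ numerically. The usual error bound for Euler's method is exponential in the Lipschitz constant of $v$. \citet[Theorem~1]{tao2026} replace that constant, up to a second-order remainder, by the largest eigenvalue of the strain, the symmetric part of $\nabla_xv$.

Their theorem can be reached by several classical routes, reviewed in Section~\ref{sec:related}. Each has three jobs to do: bound the propagation of a perturbation, accumulate the local errors, and keep the iterates close enough to the exact trajectory for constants measured there to apply. We ask: \emph{do these jobs need separate arguments?}

They do not. Join the errors by straight segments, and look at the first time this polygon touches the claimed bound.
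\begin{itemize}
    \item \textbf{The iterates are already close.} The bound is $O(h)$, and it has held until now.
    \item \textbf{Only radial motion matters.} Vorticity moves the error tangentially to the wall of the tube, so it drops out.
    \item \textbf{Nothing is summed.} We compare two speeds at one instant, and the wall is faster.
\end{itemize}
First-contact arguments are classical for differential inequalities~\citep{walter1970}, and the role of the symmetric part goes back to \citet{dahlquist1959} and \citet{lozinskii1958}. The simplification here comes from applying the argument directly to the interpolated errors, with the final bound as the barrier.

\textbf{Contributions.}
\begin{enumerate}
    \item A \textbf{single-step proof} of the separated error bound, with an explicit remainder (Theorem~\ref{thm:main} and Appendix~\ref{app:proof}).
    \item An \textbf{exact example} showing that the leading constant is sharp, that the remainder is needed, and that the one-step inequality in the original proof is false (Section~\ref{sec:rotation}).
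\end{enumerate}

% ============================================================
\section{Background}
\label{sec:background}
% ============================================================

\textbf{Euler Integration.} Let $v:[0,T]\times\R^d\to\R^d$ be $C^2$, and let $x(t)$ solve $\dot x=v(t,x)$ on $[0,T]$. The uniform Lipschitz hypothesis of Tao and Choi guarantees that such a solution exists; we make no other use of it. With $h=T/N$, $t_n=nh$ and $x_n=x(t_n)$, the iterates and their errors are
\[
    \hat x_0=x_0,\qquad \hat x_{n+1}=\hat x_n+h\,v(t_n,\hat x_n),\qquad e_n=\hat x_n-x_n .
\]
Vectors carry the Euclidean norm, and linear and bilinear maps the induced norms.

\textbf{Strain and Vorticity.} Write $\nabla_xv=S+\Omega$, with the strain $S$ symmetric and the vorticity $\Omega$ antisymmetric. Every unit vector $u$ has $\langle u,\Omega u\rangle=0$, so
\begin{equation}
    \langle u,(\nabla_xv)u\rangle\le\lambda_{\max}(S).
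    \label{eq:radial}
\end{equation}
By the chain rule, the acceleration of the trajectory is
\begin{equation}
    \ddot x=\partial_tv+Sv+\Omega v.
    \label{eq:acceleration}
\end{equation}

% ============================================================
\section{Main Results: Separated Error Bound by First Contact}
\label{sec:theory}
% ============================================================

Taking suprema over the points $(t,x(t))$, $0\le t\le T$, set
\[
    \mu_+=\sup\lambda_{\max}(S),\quad M_t=\sup\|\partial_tv\|,\quad M_S=\sup\|Sv\|,\quad M_\Omega=\sup\|\Omega v\|,
\]
and $M=M_t+M_S+M_\Omega$. The number $\mu_+$ may be positive, zero or negative. The profile of the tube is
\[
    \phi(t)=\int_0^te^{\mu_+s}\,\dd s=\frac{e^{\mu_+t}-1}{\mu_+},\qquad \Phi=\phi(T),
\]
where the quotient means $t$ if $\mu_+=0$. In every case $\phi$ is strictly increasing, $\phi(0)=0$, and $\dot\phi=\mu_+\phi+1$.

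Two further constants appear only in the remainder and the step restriction. Choose $L>0$ and $K\ge0$ with $\|\nabla_xv\|\le L$ and $\|\nabla_x^2v\|\le K$ on the compact set $\{(t,y):0\le t\le T,\ \|y-x(t)\|\le1\}$.

\begin{theorem}[Separated Error Bound with Explicit Remainder]
\label{thm:main}
Let $C=L+2L^2\Phi+KM\Phi^2$. If $Ch\le1$ and $hM\Phi\le1$, then
\begin{equation}
    \|e_n\|\le\frac{hM}{2}\,(1+Ch)\,\phi(t_n)\qquad(0\le n\le N).
    \label{eq:explicit}
\end{equation}
In particular, as $h\to0$,
\begin{equation}
    \|e_N\|\le\frac{h(M_t+M_S+M_\Omega)}{2\mu_+}\left(e^{\mu_+T}-1\right)+O(h^2).
    \label{eq:main}
\end{equation}
\end{theorem}

Inequality~\eqref{eq:main} is the theorem of Tao and Choi. Taking the suprema over a larger set, such as all trajectories, can only increase its leading term, so those versions follow too.

\begin{proof}[Proof sketch]
Let $E(t)$ interpolate the errors linearly, and put $a=\frac{hM}{2}(1+Ch)$. Consider a first time at which $\|E\|$ catches up with $a\phi$. The error is still $O(h)$, so Taylor's formula gives $\dot E=(\nabla_xv)E+q$ with $\|q\|\le hM/2+O(h^2)$. The choice of $C$ makes $\|q\|<a$. With $u=E/\|E\|$, catching up requires
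\[
    \mu_+\|E\|+a\;=\;a\dot\phi\;\le\;\langle u,\dot E\rangle\;\le\;\mu_+\|E\|+\|q\|,
\]
which is impossible. Appendix~\ref{app:proof} gives the complete proof.
\end{proof}

The three regimes of Tao and Choi follow by substituting in~\eqref{eq:main}.

\begin{corollary}[Three Regimes]
\label{cor:regimes}
Suppose that the indicated condition holds along the trajectory.

\textbf{(A)} If $S=0$, then $\|e_N\|\le\frac{hT}{2}(M_t+M_\Omega)+O(h^2)$.

\textbf{(B)} If $\Omega=0$, then $\|e_N\|\le\frac{h\Phi}{2}(M_t+M_S)+O(h^2)$.

\textbf{(C)} If $S=\Omega=0$, then $\|e_N\|\le\frac{hT}{2}M_t+O(h^2)$.
\end{corollary}

\begin{remark}[Connection to Optimal Transport]
The proof uses $M$ only as a bound for $\|\ddot x\|$, so \eqref{eq:explicit} also holds with $M=\sup\|\ddot x\|$. This keeps any cancellation in~\eqref{eq:acceleration}. Under displacement interpolation, particles move at constant velocity and the bound is zero, in agreement with the exact integration noted by Tao and Choi.
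\end{remark}

% ============================================================
\section{Rotational Case: Exact Computation}
\label{sec:rotation}
% ============================================================

Identify $\R^2$ with $\mathbb C$, and take $v(t,x)=i\omega x$ and $x_0=1$, with $\omega>0$. Then $\mu_+=0$, $\Phi=T$ and $M=M_\Omega=\omega^2$, and we may take $L=\omega$ and $K=0$. The exact solution stays on the unit circle, while $\hat x_N=(1+ih\omega)^N$.

\textbf{Sharpness.} Comparing moduli gives
\[
    \|e_N\|\ge(1+h^2\omega^2)^{T/(2h)}-1=\frac{h\omega^2T}{2}+\frac{h^2\omega^4T^2}{8}+O(h^3).
\]
For small $h$, Theorem~\ref{thm:main} gives
\[
    \|e_N\|\le\frac{h\omega^2T}{2}+h^2\Bigl(\omega^4T^2+\frac{\omega^3T}{2}\Bigr).
\]
The leading terms agree. The lower bound also shows that, with suprema along the trajectory, the remainder cannot be dropped from~\eqref{eq:main} or from regime~(A).

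\textbf{The one-step inequality.} The original proof uses $\|I+h\nabla_xv\|\le1+h\mu_+$, and its outline uses $\|I+h\nabla_xv\|\le e^{h\mu_+}$. Here the left side is $\sqrt{1+h^2\omega^2}$ and both right sides are $1$, so both inequalities fail for every $h>0$. The discrepancy is of second order and can be repaired, as described next. Our proof never estimates this norm.

% ============================================================
\section{Related Work}
\label{sec:related}
% ============================================================

\textbf{Stability of the Euler step.} \citet{tao2026} combine an error recursion with the discrete Gr\"onwall lemma. Their argument can be repaired with the identity $\|(I+hJ)w\|^2=\|w\|^2+2h\langle w,Jw\rangle+h^2\|Jw\|^2$. The matrix $J$ in the recursion is an average of $\nabla_xv$ between $x_n$ and $\hat x_n$, so one must also show $e_n=O(h)$, beforehand or by a bootstrap, to compare its strain with $\mu_+$. One then solves the recursion at the rate $\mu_++O(h)$ and expands the result in $h$.

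\textbf{Stability of the exact flow.} The estimate of \citet{dahlquist1959} and \citet{lozinskii1958} controls the separation of solutions through the logarithmic norm; see \citet{soderlind2006} for its history. One can apply it to the defect of the Euler polygon, or use it to transport each local error to time $T$ and then sum~\citep[Sections~I.10 and~II.3]{hairer1993}. \citet{spijker1996} reviews and refines bounds on accumulated errors. If global suprema are acceptable, this route is already short once the separation estimate is proved. For suprema along the trajectory, one must in addition confine the iterates to an $O(h)$ neighborhood and track the change in the constants.

\textbf{Asymptotic expansions.} The classical expansion $e_N=-\frac h2g(T)+O(h^2)$ holds with $\dot g=(\nabla_xv)g+\ddot x$ and $g(0)=0$; see \citet{henrici1962} and \citet[Section~II.8]{hairer1993}. \citet{liu2026} use it for flow matching. Applying the Dahlquist--Lozinskii estimate to $g$ gives~\eqref{eq:main}. This is the shortest derivation to quote, but the expansion itself rests on a stability and convergence analysis of Euler's method.

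\textbf{Differential inequalities.} Our method is closest to the comparison arguments in \citet{walter1970} and to the boundary criterion for invariant sets of \citet{nagumo1942}. A first-contact argument is also a standard proof of the Dahlquist--Lozinskii estimate. In the last two routes it therefore supplies one ingredient among several. Here it is the whole proof. Interpolating the \emph{errors} matters: the defect of the usual Euler polygon grows to about $hM$ within a step, and the factor $1/2$ appears only after integration. For the error polygon, the bound $hM/2+O(h^2)$ holds pointwise, so one instant suffices. We are not aware of an earlier proof of~\eqref{eq:main} in this form.

% ============================================================
\section{Discussion}
\label{sec:discussion}
% ============================================================

\textbf{Nonuniform grids.} Since only one step is examined, equal spacing plays no role. The same proof gives~\eqref{eq:explicit} on any grid, with $h$ the largest step.

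\textbf{Global strain bounds.} Suppose that $\mu_+$ bounds $\lambda_{\max}(S)$ everywhere. In the proof, take $J=\int_0^1\nabla_xv(t_n,x_n+\theta e_n)\,\dd\theta$. The linearization is then exact, so $v\in C^1$ suffices and the term containing $K$ disappears from $C$.

\textbf{Limitations.} The estimate~\eqref{eq:main} is not new, and our contribution is the economy of its proof. The explicit form requires small steps, and $C$ is not optimized. Although $C$ contains no factor $e^{LT}$, it depends on vorticity through $L$ and $M$. Section~\ref{sec:rotation} shows that some such dependence is unavoidable.

% ============================================================
\section{Conclusion}
\label{sec:conclusion}
% ============================================================

The separated error bound describes a tube that the Euler error cannot leave. At radius $r$, strain and truncation push the error outward at speed at most $\mu_+r+hM/2+O(h^2)$. A tube that widens slightly faster is never touched, and its radius at time $T$ is the bound of Tao and Choi.

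% ============================================================
\begin{thebibliography}{20}

\bibitem[Dahlquist(1959)]{dahlquist1959}
G.~Dahlquist.
\newblock \emph{Stability and Error Bounds in the Numerical Integration of Ordinary Differential Equations}.
\newblock Trans. Royal Inst. of Technology, No.~130, Stockholm, 1959.

\bibitem[Hairer et al.(1993)]{hairer1993}
E.~Hairer, S.~P. N{\o}rsett, and G.~Wanner.
\newblock \emph{Solving Ordinary Differential Equations I: Nonstiff Problems}.
\newblock Springer, 2nd edition, 1993.

\bibitem[Henrici(1962)]{henrici1962}
P.~Henrici.
\newblock \emph{Discrete Variable Methods in Ordinary Differential Equations}.
\newblock Wiley, 1962.

\bibitem[Lipman et al.(2023)]{lipman2023flow}
Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel, and M.~Le.
\newblock Flow matching for generative modeling.
\newblock In \emph{ICLR}, 2023.

\bibitem[Liu et al.(2026)]{liu2026}
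Z.~Liu, J.~Olszewski, and J.~Xu.
\newblock Potential flow, stress, and straightness in flow matching: {E}uler error on {G}aussian-mixture targets.
\newblock \emph{arXiv:2611.18343}, 2026.

\bibitem[Lozinskii(1958)]{lozinskii1958}
S.~M. Lozinskii.
\newblock Error estimate for numerical integration of ordinary differential equations, I (in Russian).
\newblock \emph{Izv. Vyssh. Uchebn. Zaved. Mat.}, no.~5, 52--90, 1958.

\bibitem[Nagumo(1942)]{nagumo1942}
M.~Nagumo.
\newblock \"Uber die {L}age der {I}ntegralkurven gew\"ohnlicher {D}ifferentialgleichungen.
\newblock \emph{Proc. Phys.-Math. Soc. Japan}, 24:551--559, 1942.

\bibitem[S\"oderlind(2006)]{soderlind2006}
G.~S\"oderlind.
\newblock The logarithmic norm. {H}istory and modern theory.
\newblock \emph{BIT Numer. Math.}, 46(3):631--652, 2006.

\bibitem[Spijker(1996)]{spijker1996}
M.~N. Spijker.
\newblock Error propagation in {R}unge--{K}utta methods.
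\newblock \emph{Appl. Numer. Math.}, 22:309--325, 1996.

\bibitem[Tao and Choi(2026)]{tao2026}
C.~Tao and S.-K. Choi.
\newblock On the role of strain and vorticity in numerical integration error for flow matching.
\newblock \emph{arXiv:2605.06680}, 2026.

\bibitem[Walter(1970)]{walter1970}
W.~Walter.
\newblock \emph{Differential and Integral Inequalities}.
\newblock Springer, 1970.

\end{thebibliography}

% ============================================================
\appendix
\section{Complete Proof: Theorem~\ref{thm:main}}
\label{app:proof}
% ============================================================

By~\eqref{eq:acceleration}, $\|\ddot x\|\le M$. Taylor's formula therefore bounds the truncation error
\[
    \delta_n=\frac{x_{n+1}-x_n}{h}-v(t_n,x_n)\qquad\text{by}\qquad\|\delta_n\|\le\frac{hM}{2}.
\]
If $M=0$, Euler's method is exact. Otherwise put $a=\frac{hM}{2}(1+Ch)$, so that $hM/2<a\le hM$. Let $E$ be the piecewise linear function with $E(t_n)=e_n$. Its slope on $[t_n,t_{n+1}]$ is
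\begin{equation}
    p_n=v(t_n,x_n+e_n)-v(t_n,x_n)-\delta_n.
    \label{eq:slope}
\end{equation}

The ratio $\|E(t)\|/\phi(t)$ is continuous on $(0,T]$ and tends to $\|\delta_0\|<a$ as $t\downarrow0$. If~\eqref{eq:explicit} fails, the ratio equals $a$ at a first time $t_*$, say $t_n<t_*\le t_{n+1}$. Write $E(t_*)=a\phi(t_*)u$ with $\|u\|=1$. The function $\langle u,E(t)\rangle-a\phi(t)$ is nonpositive before $t_*$ and zero at $t_*$, so its left derivative there is nonnegative:
\[
    \langle u,p_n\rangle\ge a\dot\phi(t_*)=a\mu_+\phi(t_*)+a.
\]
For $J=\nabla_xv(t_n,x_n)$, inequality~\eqref{eq:radial} gives $\langle u,JE(t_*)\rangle\le a\mu_+\phi(t_*)$. Subtracting, we obtain
\begin{equation}
    \|p_n-JE(t_*)\|\ge a.
    \label{eq:contact}
\end{equation}

On the other hand, $t_n<t_*$ implies $\|e_n\|\le a\phi(t_n)<hM\Phi\le1$, so the bounds $L$ and $K$ apply between $x_n$ and $x_n+e_n$. By~\eqref{eq:slope} and Taylor's formula,
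\[
    \|p_n-Je_n\|\le\frac{hM}{2}+\frac K2\|e_n\|^2,
    \qquad
    \|E(t_*)-e_n\|\le h\|p_n\|\le h\Bigl(\frac{hM}{2}+L\|e_n\|\Bigr).
\]
Adding $L$ times the second bound to the first, and using $\|e_n\|<hM\Phi$, gives
\[
    \|p_n-JE(t_*)\|<\frac{hM}{2}\bigl(1+hKM\Phi^2+hL+2hL^2\Phi\bigr)=a.
\]
This contradicts~\eqref{eq:contact} and proves~\eqref{eq:explicit}. Taking $n=N$ gives~\eqref{eq:main}, with remainder $\frac12CM\Phi h^2$. \qed

\end{document}
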